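# Density estimation by maximum likelihood when the error density has several jumps

Claude

*Autonomous unpublished manuscript*

We study deconvolution with a compactly supported error density that is piecewise smooth and bounded away from zero on its support. Its jumps may be located anywhere. The density to be estimated is supported on a compact interval, where it is bounded away from zero and infinity. We show that the nonparametric maximum likelihood estimator (MLE) of the distribution function converges uniformly at rate $(\log n/n)^{1/3}$, and that its integrals against functions of bounded variation are linear statistics up to $O((\log n/n)^{2/3})$. For bandwidths $h\to0$ with $nh^3/\log^4n\to\infty$, the kernel density estimator based on the MLE is asymptotically normal at interior points, and its variance equals the information bound. This variance depends on the arithmetic of the jump locations. For a mixture of two uniform errors and a density on the unit interval, the variance at an irrational point is discontinuous at every rational ratio of the two widths.

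*Key Words and Phrases:* deconvolution, smoothed maximum likelihood, asymptotic efficiency, quasi-periodic Jacobi matrix.

## 1 Introduction

In incomplete data problems the nonparametric MLE is usually much easier to define than to analyse. Deconvolution is a good example. One observes a sample from the distribution of $Z=X+Y$, where the error $Y$ is independent of $X$ and has a known density $k$, and one wants to recover the distribution function $F_0$ of $X$, or its density $f_0$. Estimators based on inversion are well understood; see STEFANSKI and CARROLL (1990) and, for characteristic functions with zeros, BELOMESTNY and GOLDENSHLUGER (2021). The MLE is explicit only in special cases, such as exponential errors (JONGBLOED, 1998). Otherwise its smooth functionals are governed by integral equations, which are discussed in VAN DE GEER (2000) and GROENEBOOM (2013).

For uniform errors, GROENEBOOM and JONGBLOED (2003) proved that a kernel estimator of $f_0(t)$ based on the MLE is asymptotically normal. VAN ES (2011) showed that its variance is proportional to $F_0(t)\{1-F_0(t)\}$, whereas one-sided inversion gives $F_0(t)$. See also GROENEBOOM and JONGBLOED (2025). These calculations take place on the lattice $t+\mathbb Z$, and the theorem of 2003 excludes the points $t$ for which this lattice meets an end of the support of $F_0$.

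The lattice appears because the uniform density has two jumps at distance one. Suppose that we add a third jump, at an irrational point $\alpha$. The lattice is then replaced by the dense set $t+\mathbb Z+\alpha\mathbb Z$. The likelihood equations couple $t$ to infinitely many points, among them points arbitrarily close to the ends of the support. Is the smoothed MLE still asymptotically normal? And does its variance notice whether $\alpha$ is rational?

Both answers are affirmative. We treat all compactly supported, piecewise smooth error densities that stay away from zero on their support, assuming that $f_0$ is supported on a compact interval and bounded away from zero and infinity there. This covers normal and exponential errors truncated to a bounded interval, histograms, and the on-off blurs of coded exposure photography (RASKAR, AGRAWAL and TUMBLIN, 2006). No monotonicity of $k$ is needed, and its characteristic function may vanish. We know of no published limit theorem for the smoothed MLE for a non-uniform member of this class.

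Section 2 introduces the variance, and Section 3 solves the score equation. Section 4 contains the main result, a uniform linearization of the MLE in the spirit of KIEFER and WOLFOWITZ (1976). Section 5 applies it to density estimation and studies the dependence on $\alpha$. Arithmetic also enters periodic boxcar deconvolution (JOHNSTONE and RAIMONDO, 2004), where it affects the rate of convergence. Here it affects only the constant.

Our main tool is an inequality with exponential weights, a device that COMBES and THOMAS (1973) used for Schrödinger operators. We apply it to the linear score equation and also to the likelihood inequalities themselves.

## 2 Deconvolution with jumps

Let $Z_1,\dots,Z_n$ be independent, with empirical distribution $\mathbb G_n$, distribution $G_0$ and density $g_0=g_{F_0}$, where
$$g_F(z)=\int k(z-x)\,dF(x).$$
The following two conditions are in force throughout.

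**(E)** There are points $0=a_0<\dots<a_r$ in the support of $k$ such that $k$ vanishes outside $[0,a_r]$. On each $(a_{i-1},a_i)$, either $k\equiv0$, or $k$ is bounded away from zero and has a bounded second derivative. At $a_i$, $k$ equals the larger of its one-sided limits.

**(F)** $F_0$ has a density $f_0$ that vanishes outside $[0,M]$ and satisfies $0<f_*\le f_0\le f^*<\infty$ on $[0,M]$.

We write $\lesssim$ for an inequality up to a constant depending only on $k$ and $F_0$ (and, in Section 5, the kernel). The sum of the supremum norm and the total variation is denoted by $\|\cdot\|_{BV}$.

Let $c_i=k(a_i+)-k(a_i-)$, so that $c_0>0>c_r$, and let $k'$ be the piecewise derivative. For $\phi$ of bounded variation with $\phi(-\infty)=0$, put $T\phi(z)=\int k(z-x)\,d\phi(x)$. Then $T=J+S$, where
$$J\phi(z)=\sum_{i=0}^rc_i\phi(z-a_i),\qquad S\phi(z)=\int k'(y)\phi(z-y)\,dy. \tag{1}$$
Strictly speaking, the right limit of $\phi$ appears in $T\phi$ if $c_i>0$ and the left limit if $c_i<0$. This concerns countably many $z$ and affects none of our bounds. Formula (1) extends $T$ to $L_p$. The adjoints $T^*,J^*,S^*$ are obtained by reversing the shifts.

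For $\phi$ supported in $[-a_r,M+a_r]$ we have
$$\|\phi\|_2\lesssim\|T\phi\|_2. \tag{2}$$
Indeed, in the norm $\|e^{-\lambda x}\phi\|_2$ the operator $T-c_0I$ has norm at most $c_0/2$ if $\lambda$ is large.

Let $\Gamma$ be the additive group generated by $a_1,\dots,a_r$, and put $O_t=(t+\Gamma)\cap(0,M)$. For $t\in(0,M)$ define
$$V(t)=\min\Big\{\sum_{z\in t+\Gamma}\theta(z)^2g_0(z):\ \theta\in\ell_2(t+\Gamma),\ J^*\theta=1_{\{t\}}\text{ on }O_t\Big\}. \tag{3}$$
This will be the variance factor. Lemma 3 shows that the minimum is attained, and that
$$V(t)=\sup_\phi\ \phi(t)^2\Big/\sum_{z}\frac{J\phi(z)^2}{g_0(z)}, \tag{4}$$
where $\phi$ ranges over the nonzero functions with finite support in $O_t$, and $0/0=0$.

EXAMPLE 1. Let $r=1$, $a_1=1$ and $\kappa=k(1)/k(0)$. On $\{g_0>0\}$ the solutions of the constraint in (3) are
$$\theta(t-j)=\lambda\kappa^j/k(0),\qquad \theta(t+1+j)=(\lambda-1)\kappa^{-j}/k(1),\qquad j\ge0.$$
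Minimizing over $\lambda$ gives $V=V_-V_+/(V_-+V_+)$, with
$$V_-(t)=\frac1{k(0)^2}\sum_{j\ge0}\kappa^{2j}g_0(t-j),\qquad V_+(t)=\frac1{k(1)^2}\sum_{j\ge0}\kappa^{-2j}g_0(t+1+j).$$
For uniform errors this is $F_0(1-F_0)$.

If $k(y)\propto e^{-y}$ on $[0,1]$, then $f_0(t)=k(0)^{-1}\sum_{j\ge0}\kappa^j(g_0'+g_0)(t-j)$. The classical Fourier estimator inserts a kernel estimate of $g_0$ in this formula, and so has variance factor $V_-$. The ratio $V/V_-$ is less than one everywhere, and tends to zero as $t\uparrow M$.

EXAMPLE 2. Suppose that the error is uniform on $(0,b_i)$ with probability $\pi_i$, for finitely many $i$, and that $i$ is observed. Adding widely separated constants to the subsamples turns this into a model satisfying (E). The likelihoods agree for all $F$ on a prescribed compact interval.

By (4), $V(t)$ is then an effective resistance. Join each $x$ to $x+b_i$ by a resistor of size $b_i\{F_0(x+b_i)-F_0(x)\}/\pi_i$, ground all points outside $(0,M)$, and measure between $t$ and the ground. For a single width $b_1=1$ we get the resistances $F_0(t)$ and $1-F_0(t)$ in parallel.

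## 3 The score equation

We first describe the region where $g_0$ is small. The function $g_0$ is Lipschitz, and it is positive exactly on $\Xi=(0,M)+\operatorname{supp}k$. With $d(z)=\operatorname{dist}(z,\Xi^c)$ we have $d\lesssim g_0\lesssim d$. Fix $r_0>0$ smaller than $M/2$ and than all $(a_i-a_{i-1})/2$, and let $E=\{z\in\Xi:d(z)<r_0\}$.

The left end of a component of $\Xi$ is a point $a_i$ such that $k=0$ on $(a_i-M,a_i)$. Consequently,
$$\operatorname{dist}(z-a_l,[0,M])\ge s\quad\text{for } z=a_i+s,\ \ 0<s<r_0,\ \ l\ne i. \tag{5}$$
Right ends have the form $a_i+M$ and behave symmetrically, so we shall give details for left ends only.

As in GESKUS and GROENEBOOM (1997), we compensate for the singularity of $1/g_0$ by a factor that vanishes at $0$ and $M$. We take
$$q=\min\{1,\ F_0/\rho,\ (1-F_0)/\rho\},$$
with $\rho$ chosen in the next lemma.

LEMMA 1. *There are $\rho,\varepsilon,c>0$ with the following property. Let $\mu$ be Lebesgue measure, or counting measure on a coset of $\Gamma$. Let $w$ be bounded and positive, with $e^{-\varepsilon}\le w(x+a_i)/w(x)\le e^\varepsilon$ for all $x$ and $i$. Then, for every $\eta\in L_2(\mu)$ vanishing outside $(0,M)$,*
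$$\int_\Xi\frac{J(qw\eta)\,J\eta}{g_0}\,d\mu\ \ge\ c\int w\eta^2\,d\mu. \tag{6}$$

PROOF. Let $\rho,\varepsilon\le1$, with $\rho$ so small that $q=1$ on $[r_0,M-r_0]$. The positive constants $c',C$ below do not depend on $\rho$ or $\varepsilon$.

On $E$, by (5), only one term of $J$ is present. With $x=z-a_i$, the integrand is $c_i^2w(x)\eta(x)^2q(x)/g_0(z)$. The ratio $q(x)/g_0(z)$ is bounded below by a constant, and by a constant times $1/\rho$ if $q(x)<1$. The two outermost components of $E$ account for all $x\in(0,M)$ with $q(x)<1$. So $E$ contributes at least
$$c'\int_Ew(J\eta)^2d\mu+\frac{c'}\rho\int_{\{q<1\}}w\eta^2d\mu .$$

On $\Xi\setminus E$ the density $g_0$ is bounded away from zero, and
$$|J(qw\eta)(z)-w(z)J\eta(z)|\le Cw(z)\sum_i\big(\varepsilon+1_{\{q(z-a_i)<1\}}\big)|\eta(z-a_i)|.$$
By $|xy|\le(x^2+y^2)/2$, this region contributes at least
$$c'\int_{\Xi\setminus E}w(J\eta)^2d\mu-C\varepsilon^2\int w\eta^2d\mu-C\int_{\{q<1\}}w\eta^2d\mu .$$

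Finally, iterate the identity $c_0\eta(x)=J\eta(x)-\sum_{i\ge1}c_i\eta(x-a_i)$. After at most $M/a_1+1$ steps, $\eta$ is expressed on $(0,M)$ as a fixed finite combination of shifts of $J\eta$. Since $J\eta=0$ outside $\Xi$, we get $\int w\eta^2d\mu\le C\int_\Xi w(J\eta)^2d\mu$. Now take $\rho$ and $\varepsilon$ small. □

From here on $\rho$ and $\varepsilon$ are fixed. For a function $\zeta$ on $(0,M)$ define, on $\Xi$,
$$\Theta\zeta=\frac{T(q\zeta)}{g_0}=\sum_ic_im_i\,\zeta(\cdot-a_i)+R\zeta,\qquad m_i=\frac{q(\cdot-a_i)}{g_0},\quad R\zeta=\frac{S(q\zeta)}{g_0}.$$
Outside $\Xi$ we set $\Theta\zeta=0$. For smooth $\zeta$ this is the score of the path $F_0+\tau q\zeta$. In all cases $\int\Theta\zeta\,dG_0=0$.

LEMMA 2. *On each component of $\Xi$ the functions $m_i$ are Lipschitz, and $R\zeta$ has Lipschitz constant $\lesssim\|\zeta\|_\infty$. Moreover $\|R\zeta\|_\infty\lesssim\|\zeta\|_1$. Consequently*
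$$\|\Theta\zeta\|_p\lesssim\|\zeta\|_p\quad(1\le p\le\infty),\qquad\|\Theta\zeta\|_{BV}\lesssim\|\zeta\|_{BV}. \tag{7}$$

PROOF. If $x\in(0,M)$ and $z-x\in\operatorname{supp}k$, then $q(x)\lesssim\min(x,M-x)\le d(z)\lesssim g_0(z)$. The set of these $x$ has measure $\lesssim g_0(z)$. Also, the distributional derivative of $k'$ is a finite measure on $\operatorname{supp}k$. Hence
$$|S(q\zeta)|\lesssim g_0\|\zeta\|_1,\qquad|S(q\zeta)|\lesssim g_0^2\|\zeta\|_\infty,\qquad|\{S(q\zeta)\}'|\lesssim g_0\|\zeta\|_\infty\ \text{ a.e.}$$
With the quotient rule, this proves the claims about $R$.

For the $m_i$ only the ends of the components need attention. Just to the right of a left end $a_i$, all $m_l$ with $l\neq i$ vanish, and integration by parts gives $g_0=\rho\{c_iq(\cdot-a_i)+Sq\}$. Thus $c_im_i=\rho^{-1}-R1$ there, which is Lipschitz. □

The score equation for the functional $F\mapsto\int\psi F\,dx$ is
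$$A\zeta:=T^*\Theta\zeta=\psi\quad\text{a.e. on }(0,M). \tag{8}$$
Write $A=A_0+A_1$, where $A_1=J^*R+S^*\Theta$ and
$$A_0\zeta(x)=\sum_{i,j}c_ic_j\,m_j(x+a_i)\,\zeta(x+a_i-a_j). \tag{9}$$
The operator $A_0$ acts separately on each set $O_t$. For $\gamma\in\Gamma$, let $\|\gamma\|$ be the least number of terms $\pm a_i$ with sum $\gamma$. At most $(2N+1)^r$ elements have $\|\gamma\|\le N$, so $\sum_\gamma e^{-\beta\|\gamma\|}<\infty$ for every $\beta>0$.

LEMMA 3.

(i) *On each $\ell_2(O_t)$, $A_0$ has an inverse matrix $\Lambda$, and $|\Lambda(x,y)|\lesssim e^{-\varepsilon\|x-y\|/2}$. The formula*
$$A_0^{-1}\psi(x)=\sum_{y\in O_x}\Lambda(x,y)\psi(y)$$
*gives a bounded inverse of $A_0$ on $L_1(0,M)$ and on $L_\infty(0,M)$.*

(ii) *The minimum in (3) is attained, (4) holds, and $V(t)=q(t)\Lambda(t,t)$. The function $V$ is positive and Lipschitz on $(0,M)$.*

PROOF. (i) The operators $A_0$ on $\ell_2(O_t)$ are uniformly bounded, and (6) with $w=1$ says that $\langle A_0\zeta,\zeta\rangle\ge c\|\zeta\|^2$. So there are $s>0$ and $\chi<1$, independent of $t$, such that
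$$\|I-sA_0\|\le\chi,\qquad\Lambda=s\sum_{N\ge0}(I-sA_0)^N. \tag{10}$$
In particular, $\Lambda(x,x+\gamma)$ is measurable in $x$.

Let $\zeta=\Lambda(\cdot,y)$ and $W(x)=\exp\{\varepsilon\min(\|x-y\|,N)\}$. Inequality (6) with $w=1/W$ and $\eta=W\zeta$ gives
$$c\sum W\zeta^2\le\langle A_0\zeta,W\zeta\rangle=\zeta(y)\le\Big(\sum W\zeta^2\Big)^{1/2}.$$
Letting $N\to\infty$ proves the decay. Thus $A_0^{-1}$ is an absolutely convergent series of shifts with bounded coefficients, which proves the rest of (i).

(ii) Put $\phi_t=q\Lambda(\cdot,t)$, and let $\theta_t=J\phi_t/g_0$ on $\Xi$ and $\theta_t=0$ elsewhere. Then $\theta_t$ is feasible in (3), and its $\ell_2$-norm is bounded uniformly in $t$. Every feasible $\theta$ satisfies $\sum\theta\theta_tg_0=\sum\theta J\phi_t=\phi_t(t)$. Hence $\theta_t$ is a minimizer and $V(t)=\phi_t(t)>0$.

For finitely supported $\phi$ we have $\phi(t)=\sum\theta_tJ\phi$. By the Cauchy–Schwarz inequality, the ratio in (4) is at most $V(t)$. Truncations of $\phi_t$ approach this value.

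We can make $\theta_t$ satisfy the constraint on all of $(t+\Gamma)\cap(-r_0,M+r_0)$. For $x\le0$, solve the constraint at $x$ for $\theta_t(x)$; for $x\ge M$, solve it for $\theta_t(x+a_r)$. These values occur in no other constraint under consideration and cost nothing, and the $\ell_2$-norm stays uniformly bounded. The translate of this function by $y$ is feasible for $t+y$ if $|y|<r_0$. Since $g_0$ is Lipschitz, $V(t+y)-V(t)\lesssim|y|$. Now interchange $t$ and $t+y$. □

LEMMA 4. *For $\psi$ of bounded variation, (8) has a unique solution in $L_\infty(0,M)$. It has a right-continuous version $\zeta_\psi$ with*
$$\|\zeta_\psi\|_{BV}\lesssim\|\psi\|_{BV},\qquad\|\zeta_\psi-A_0^{-1}\psi\|_\infty\lesssim\|\psi\|_{L_1(0,M)}. \tag{11}$$

PROOF. By Lemma 2, $A_1$ maps $L_1$ boundedly into $L_\infty$, and $L_\infty$ boundedly into the Lipschitz functions. It is therefore compact on $L_\infty$. If $A\zeta=0$, then $\int(\Theta\zeta)^2dG_0=\int q\zeta\,A\zeta\,dx=0$, and (2) gives $\zeta=0$. By the Fredholm alternative, $A$ has a bounded inverse on $L_\infty$. The second bound in (11) follows from $A^{-1}-A_0^{-1}=-A^{-1}A_1A_0^{-1}$.

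For the first bound, let $\zeta=A^{-1}\psi$ and $\tilde\psi=A_0\zeta=\psi-A_1\zeta$, so that $\|\tilde\psi\|_{BV}\lesssim\|\psi\|_{BV}$. Extend $\zeta$ by zero, and for $y>0$ let $\Delta_y\zeta$ be the restriction of $\zeta(\cdot+y)-\zeta$ to $(0,M)$. The coefficients in (9) are Lipschitz on $(0,M)$, and they vanish when the argument of $\zeta$ is outside $(0,M)$. Hence
$$A_0\Delta_y\zeta=\tilde\psi(\cdot+y)-\tilde\psi+O(y\|\zeta\|_\infty)\quad\text{on }(0,M-y),$$
while $A_0\Delta_y\zeta=O(\|\zeta\|_\infty)$ on $(M-y,M)$. Since $A_0^{-1}$ is bounded on $L_1$, we obtain $\|\Delta_y\zeta\|_1\lesssim y\|\psi\|_{BV}$. This bounds the variation of $\zeta$. □

We write $\theta_\psi=\Theta\zeta_\psi$.

## 4 Linearization of the maximum likelihood estimator

Let $\hat F_n$ maximize $\int\log g_F\,d\mathbb G_n$ over all distributions on a given closed interval containing $[0,M]$. This interval may be $\mathbb R$, so the support need not be known. A maximizer exists because $k$ is upper semicontinuous with compact support. It need not be unique, and our results hold for every choice. Put
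$$\ell=\ell_n=(\log n/n)^{1/3}.$$

THEOREM 1. *Assume (E) and (F). There are constants $C$ and $n_0$ such that, for $n\ge n_0$, the following statements hold with probability at least $1-n^{-2}$.*

(i) $\sup_x|\hat F_n(x)-F_0(x)|\le C\ell_n$.

(ii) *Simultaneously for all $\psi$ of bounded variation,*
$$\Big|\int\psi\,(\hat F_n-F_0)\,dx-\int\theta_\psi\,d\mathbb G_n\Big|\le C\ell_n^2\,\|\psi\|_{BV}. \tag{12}$$

Probability enters the proof only once. Apply Bernstein's inequality to the intervals between the $j/n$-quantiles of $G_0$, and approximate other intervals from inside and outside. With probability at least $1-n^{-2}$, all $Z_i$ lie in $\Xi$ and
$$|(\mathbb G_n-G_0)(I)|\lesssim\{\ell^3G_0(I)\}^{1/2}+\ell^3\quad\text{for all intervals }I.$$
We work on this event.

If $v$ has bounded variation, then for almost all $y>0$ the set $\{v>y\}$ is a union of $N(y)$ intervals, with $\int_0^\infty N(y)dy\le\|v\|_{BV}$. Integrating over the level sets of $v$ and $-v$, and using the Cauchy–Schwarz inequality, we get
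$$\Big|\int v\,d(\mathbb G_n-G_0)\Big|\lesssim\Big\{\ell^3\|v\|_{BV}\int|v|\,dG_0\Big\}^{1/2}+\ell^3\|v\|_{BV}\lesssim\ell\|v\|_1+\ell^2\|v\|_{BV}. \tag{13}$$
In the same way, $|\int v\,dQ|\le2\|v\|_{BV}\sup_I|Q(I)|$ for any finite signed measure $Q$.

Write $\hat g=g_{\hat F_n}$, $\delta=\hat F_n-F_0$, $\eta=\delta1_{(0,M)}$, and
$$u(x)=1-\int\frac{k(z-x)}{\hat g(z)}\,d\mathbb G_n(z).$$
Differentiating the log likelihood in the direction of point masses shows that $u\ge0$ on the given interval. Since $\int u\,d\hat F_n=0$, we have
$$u\ge0\ \text{ on }[0,M],\qquad u=0\quad\hat F_n\text{-a.e.} \tag{14}$$
In particular, $\hat F_n$ is concentrated on $[-a_r,M+a_r]$.

Let $d\nu=d\mathbb G_n/\hat g-dz$ on $\Xi$. Then $u(x)=-\int k(z-x)\,d\nu(z)$ for $x\in[0,M]$. On $\Xi$ we have
$$g_0\,d\nu=d(\mathbb G_n-G_0)-T\eta\,dz-dQ,\qquad dQ:=(\hat g-g_0)\,d\nu+T(\delta-\eta)\,dz .$$
Integrate $\theta=\Theta\zeta$ against this identity, where $\zeta$ is right-continuous and of bounded variation. Fubini's theorem gives
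$$\int\theta\,T\eta\,dz=\int\theta\,d(\mathbb G_n-G_0)-\int\theta\,dQ+\int u\,d(q\zeta). \tag{15}$$

We shall use (15) with three choices of $\zeta$. First we need some global bounds. The starting point of their proof is the basic inequality for convex models; see VAN DE GEER (2000).

LEMMA 5. *We have $\|\delta\|_2\lesssim\ell$, $\int_0^Mu\,dx\lesssim\ell^2$ and $\sup_I|Q(I)|\lesssim\ell^2$.*

PROOF. Let $v=(\hat g-g_0)/(\hat g+g_0)$ on $\Xi$, and let $H^2=\int_{\mathbb R}(\hat g-g_0)^2/(\hat g+g_0)\,dz\le2$. Then $2\int v\,dG_0=-H^2$ and $\int v^2dG_0\le H^2$. At the observations, $1-g_0/\hat g=2v-p$, where $p=(1-g_0/\hat g)^2/(1+g_0/\hat g)$. Therefore
$$\int u\,dF_0+\int p\,d\mathbb G_n+H^2=2\int v\,d(\mathbb G_n-G_0), \tag{16}$$
and the three terms on the left are nonnegative. Since $k$ is bounded below near both ends of its support,
$$\|\delta-\eta\|_1=\int\operatorname{dist}(x,[0,M])\,d\hat F_n(x)\lesssim\int_{\Xi^c}\hat g\,dz\le H^2. \tag{17}$$

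Let $\Xi_0=\Xi\setminus E$ and $\Xi_j=\{2^{-j}r_0\le d<2^{1-j}r_0\}$ for $j\ge1$. We claim that, for every interval $I$,
$$\int_{\Xi_j}|v|\,dG_0\lesssim2^{-j}H,\qquad\|v1_{\Xi_j\cap I}\|_{BV}\lesssim1+j+4^jH^2. \tag{18}$$
The first bound follows from $G_0(\Xi_j)\lesssim4^{-j}$. For the second we use
$$|v(z')-v(z)|\le2\,\frac{|\hat g(z')-\hat g(z)|+|g_0(z')-g_0(z)|}{\hat g(z')+g_0(z')},\qquad z<z'.$$
The variation of $\hat g$ is at most that of $k$, which settles $j=0$.

Now let $z=a_i+s\in\Xi_j$ be near a left end $a_i$. Then $\hat g(z)+g_0(z)\gtrsim\Phi(s):=s+\hat F_n([0,s])$. Decompose $\hat g=T\hat F_n$ as in (1). The increments of $g_0$, of $S\hat F_n$ and of the $i$th term of $J\hat F_n$ are bounded by a constant times those of $\Phi$. Their contribution to the variation of $v$ is therefore $\lesssim\log\{\Phi(r_0)/\Phi(2^{-j}r_0)\}\lesssim j$. By (5), the increments of the other terms involve only mass at distance $\gtrsim2^{-j}$ from $[0,M]$. By (17) this mass is $\lesssim2^jH^2$, so it contributes $\lesssim4^jH^2$. This proves (18).

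Apply the first inequality of (13) on each $\Xi_j$ with $2^j\le1/\ell$. The remaining part of $\Xi$ has mass $\lesssim\ell^2$ under both $G_0$ and $\mathbb G_n$. Summing over $j$ gives
$$\sup_I\Big|\int_Iv\,d(\mathbb G_n-G_0)\Big|\lesssim\ell^2+\ell^{3/2}H^{1/2}+\ell H^{3/2}+\ell H^2\lesssim\ell^2+\ell H. \tag{19}$$
By (16), $H\lesssim\ell$. Thus (19) and all terms of (16) are $O(\ell^2)$. Inequality (2) gives $\|\delta\|_2\lesssim\|\hat g-g_0\|_2\lesssim\ell$. The bound on $Q$ follows from (17) and
$$(\hat g-g_0)\,d\nu=2v\,d(\mathbb G_n-G_0)-p\,d\mathbb G_n-\frac{(\hat g-g_0)^2}{\hat g+g_0}\,dz.\qquad\square$$

PROOF OF THEOREM 1. By (7), (13), (15) and Lemma 5,
$$\Big|\int\Theta\zeta\;T\eta\,dz-\int u\,d(q\zeta)\Big|\lesssim\ell\|\zeta\|_1+\ell^2\|\zeta\|_{BV}. \tag{20}$$
This holds for all $\zeta$ at once, so $\zeta$ may depend on the data.

*Step 1: the uniform rate.* Let $L=\sup|\delta|$, which we may assume positive. By monotonicity of $\hat F_n$, there is an $x_0\in[0,M]$ with $|\delta(x_0)|\ge L/2$. Also by monotonicity, $|\delta|\ge L/4$ on an interval in $[0,M]$ of length $L/(4f^*)$ with end point $x_0$. Define
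$$w(x)=\sum_{\gamma\in\Gamma}e^{-\varepsilon\|\gamma\|}\exp\{-f_*|x-x_0-\gamma|/L\}.$$
This weight satisfies the condition of Lemma 1. Although its peaks may be dense, we have
$$w\lesssim1,\qquad\int w\,dx\lesssim L,\qquad|w'\delta|\le f_*w,\qquad\int w\eta^2dx\gtrsim L^3 .$$

Take $\zeta=w\delta$ on $(0,M)$. Then $\|\zeta\|_1\lesssim L^2$. Since $\int w\,d\hat F_n=\int w\,dF_0-\int w'\delta\,dx\lesssim L$, we also have $\|\zeta\|_{BV}\lesssim L$. By (14) and Lemma 5,
$$\int u\,d(q\zeta)=\int_0^Mu\,\{q(w'\delta-wf_0)+q'w\delta\}\,dx\le\int_0^Mu\,|q'w\delta|\,dx\lesssim L\ell^2 .$$
So (20) yields the upper bound $\int\Theta\zeta\;T\eta\,dz\lesssim\ell L^2+\ell^2L$.

Next we remove the smoothing parts of the operators. We have $\|S\eta\|_\infty+\|J\eta\|_1\lesssim\|\delta\|_2\lesssim\ell$ and $\|\Theta\zeta\|_1+\|R\zeta\|_\infty\lesssim L^2$. Hence
$$\int\Theta\zeta\;T\eta\,dz=\int_\Xi\frac{J(qw\eta)\,J\eta}{g_0}\,dz+O(\ell L^2).$$
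Lemma 1 now gives $L^3\lesssim\ell L^2+\ell^2L$. Thus $L\lesssim\ell$, which is (i).

*Step 2: a uniform bound on $qu$.* Let $x\in(0,M)$. By (i), every subinterval of $(0,M)$ whose length is a large enough multiple of $\ell$ carries mass of $\hat F_n$. By (14), there is a $\tau\in(0,M)$ with $u(\tau)=0$ and $|\tau-x|\lesssim\ell$. Let $\zeta$ be the indicator of $[x\wedge\tau,x\vee\tau)$. Then
$$\int u\,d(q\zeta)=\pm q(x)u(x)+O(\ell^2),\qquad\Big|\int\Theta\zeta\;T\eta\,dz\Big|\lesssim\|\zeta\|_1L\lesssim\ell^2 .$$
By (20), $\sup qu\lesssim\ell^2$.

*Step 3: linearization.* Step 2 and Lemma 5 give $|\int u\,d(q\zeta)|\lesssim\ell^2\|\zeta\|_{BV}$ for every $\zeta$. Take $\zeta=\zeta_\psi$ in (15). By (8), the left side is $\int\psi\eta\,dx$. By (17), this differs from $\int\psi\delta\,dx$ by $O(\ell^2\|\psi\|_\infty)$. The last two terms of (15) are $O(\ell^2\|\psi\|_{BV})$, by (7), (11) and Lemma 5. Since $\int\theta_\psi\,dG_0=0$, this proves (ii). □

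COROLLARY 1. *Assume (E) and (F). Let $b$ be absolutely continuous, with $b'$ of locally bounded variation, and put $\psi=-b'1_{[-a_r,M+a_r]}$. Then*
$$\sqrt n\int b\,d(\hat F_n-F_0)\xrightarrow{\mathcal D}N\Big(0,\int\theta_\psi^2\,dG_0\Big),$$
*and $\theta_\psi$ is the efficient influence function. In particular, the MLE estimates all moments efficiently.*

PROOF. The limit follows from (12) after integration by parts. Along a path $F_0+\tau\phi$, with $\phi$ Lipschitz and supported in $[0,M]$, the score is $T\phi/g_0$. The functional has derivative $\int\psi\phi\,dx=\int\theta_\psi(T\phi/g_0)\,dG_0$, so $\theta_\psi$ is a gradient. Approximating $\zeta_\psi$ in $L_2$ by smooth functions and using (7) shows that $\theta_\psi$ lies in the closure of the scores. □

## 5 Density estimation based on the MLE

Let $K_h=h^{-1}K(\cdot/h)$, where the kernel satisfies the following condition.

**(K)** $K$ is a symmetric probability density with support $[-1,1]$ and a derivative that is Lipschitz on $\mathbb R$.

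The estimator of GROENEBOOM and JONGBLOED (2003) is
$$\hat f_{n,h}(t)=\int K_h(t-x)\,d\hat F_n(x).$$

THEOREM 2. *Assume (E), (F) and (K). Let $t\in(0,M)$, $h\downarrow0$ and $nh^3/\log^4n\to\infty$, and put $\sigma^2=V(t)\int K'(y)^2dy$. Then:*

(i)
$$\{nh^3\}^{1/2}\Big\{\hat f_{n,h}(t)-\int K_h(t-x)\,dF_0(x)\Big\}\xrightarrow{\mathcal D}N(0,\sigma^2).$$

(ii) *If $f_0$ is twice differentiable at $t$ and $h\sim cn^{-1/7}$ for some $c>0$,*
$$n^{2/7}\{\hat f_{n,h}(t)-f_0(t)\}\xrightarrow{\mathcal D}N\Big(\tfrac12c^2f_0''(t)\int y^2K(y)\,dy,\ c^{-3}\sigma^2\Big).$$

(iii) *For every $\epsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_{U_n}\ \sup_{\|f-f_0\|_\infty\le\epsilon}nh^3\,\mathbb E_f\Big\{U_n-\int K_h(t-x)f(x)\,dx\Big\}^2\ge\sigma^2,$$
*where $U_n$ ranges over all estimators and $f$ over densities on $[0,M]$.*

REMARK. No interior point $t$ is excluded. On the other hand, our bandwidth condition is stronger, by a logarithmic factor, than the condition $nh^3\to\infty$ that GROENEBOOM and JONGBLOED (2003) use for uniform errors.

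PROOF. Let $\psi=K_h'(t-\cdot)$, so that $\int K_h(t-x)\,d\delta(x)=\int\psi\delta\,dx$. We have $\|\psi\|_{BV}\lesssim h^{-2}$ and $\|\psi\|_1\lesssim h^{-1}$. The remainder in (12) is $O(\ell^2h^{-2})=o(\{nh^3\}^{-1/2})$. By (8), (11) and Lemma 3,
$$\int\theta_\psi^2\,dG_0=\int q\zeta_\psi\psi\,dx=\sum_{\gamma\in\Gamma}\int q(x)\Lambda(x,x+\gamma)\psi(x)\psi(x+\gamma)\,dx+O(h^{-2}).$$

After multiplication by $h^3$, the term with index $\gamma$ is $O(e^{-\varepsilon\|\gamma\|/2})$, uniformly in $h$. If $\gamma\ne0$, it vanishes as soon as $2h<|\gamma|$. For $\gamma=0$ it equals $h^3\int V\psi^2dx$, which tends to $\sigma^2$. By dominated convergence, $h^3\int\theta_\psi^2dG_0\to\sigma^2$. Since $\|\theta_\psi\|_\infty\lesssim h^{-2}$ and $nh\to\infty$, Lindeberg's condition holds. This proves (i), and (ii) follows by Taylor expansion of the bias.

For (iii), fix $\phi$ as in (4), and put
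$$\Psi_h(x)=\sum_y\phi(y)K'\Big(\frac{y-x}h\Big),\qquad F_\tau=F_0+\tau(nh)^{-1/2}\Psi_h,\quad|\tau|\le\tau_0 .$$
For large $n$, $F_\tau$ is a distribution function on $[0,M]$, and its density is uniformly within $O(\{nh^3\}^{-1/2})$ of $f_0$. The estimand is affine in $\tau$, with slope $\{nh^3\}^{-1/2}\phi(t)\int K'^2$.

The functions $T\Psi_h$ are uniformly bounded and supported in a fixed compact subset of $\Xi$, and $\|S\Psi_h\|_\infty=O(h)$. So the Fisher information of the sample satisfies, uniformly in $\tau$,
$$\frac1h\int\frac{(T\Psi_h)^2}{g_{F_\tau}}\,dz\ \longrightarrow\ \mathcal I:=\int K'^2\ \sum_z\frac{J\phi(z)^2}{g_0(z)} .$$
The van Trees inequality (GILL and LEVIT, 1995) bounds the Bayes risk from below by the squared slope, divided by the sum of the mean information and the information of the prior. With the squared cosine prior on $[-\tau_0,\tau_0]$, the lower limit in (iii) is therefore at least $\{\phi(t)\int K'^2\}^2/(\mathcal I+\pi^2/\tau_0^2)$. Let $\tau_0\to\infty$ and use (4). □

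We now turn to the second question of the introduction. Fix $\lambda\in(0,1)$ and consider the error densities
$$k_\alpha=\lambda\alpha^{-1}1_{[0,\alpha]}+(1-\lambda)1_{[0,1]},\qquad0<\alpha<1 .$$
Denote the corresponding variance factor by $V_\alpha(t)$.

THEOREM 3. *Let $F_0$ satisfy (F) with $M=1$, and fix $t\in(0,1)$. Then:*

(i) *The limit $V^*(\alpha)=\lim_{\alpha'\to\alpha,\,\alpha'\ne\alpha}V_{\alpha'}(t)$ exists for all $\alpha\in(0,1)$ and is continuous in $\alpha$. For irrational $\alpha$ it equals $V_\alpha(t)$.*

(ii) *Let $\alpha=p/m$ in lowest terms, with $mt\notin\mathbb Z$. Then $V_\alpha(t)<V^*(\alpha)$ if $p$ is odd, and $V_\alpha(t)>V^*(\alpha)$ if $p$ is even.*

PROOF. Here $(a_0,a_1,a_2)=(0,\alpha,1)$, $c_0>0$ and $c_1,c_2<0$. Let $x_j$ be the fractional part of $t+j\alpha$, for $j\in\mathbb Z$. The nonzero $x_j$ make up $O_t$. By (9), $A_0(x,y)=B(x,y)q(y)$, where $B$ is the symmetric matrix of the form $\sum_zJ\phi(z)^2/g_0(z)$. This matrix links $x_j$ only to itself and to $x_{j\pm1}$. The link between $x_j$ and $x_{j+1}$ has weight
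$$b_j=\begin{cases}c_0c_1/g_0(x_j+\alpha)<0,&\text{if }x_j+\alpha<1,\\ c_1c_2/g_0(x_j+\alpha)>0,&\text{if }x_j+\alpha>1.\end{cases} \tag{21}$$
If $\alpha=1/2$, the two links between the same pair of points are added.

(i) Restrict $\alpha$ to a compact subinterval of $(0,1)$. The constants in the proofs of Lemma 1 and (10) can then be chosen independently of $\alpha$, and the $b_j$ are uniformly bounded. We have
$$V_\alpha(t)=sq(t)\sum_{N\ge0}(I-sA_0)^N(t,t),$$
with the $N$th term of the series bounded by $\chi^N$. This term is a sum over walks $0=j_0,\dots,j_N$ in $\mathbb Z$, with steps in $\{0,\pm1\}$ and $x_{j_N}=t$. The weight of a walk is the product of the corresponding entries, and is zero if it visits a point $x_j=0$.

Let $V^\circ(\alpha)$ be the expression obtained by keeping only the walks with $j_N=0$. The weight of each such walk is continuous in $\alpha$. Indeed, its factors are bounded, and can be discontinuous only where some visited $t+j\alpha$ is an integer. The step into that point carries the factor $q(x_j)$, which tends to zero there.

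For irrational $\alpha$ no walks have been discarded. So the bound $\chi^N$ extends by continuity to the terms of $V^\circ$ for all $\alpha$, and $V^\circ$ is continuous. For $\alpha=p/m$ the terms with $N<m$ are unchanged, whence $|V_\alpha(t)-V^\circ(\alpha)|=O(\chi^m)$. The denominators of rationals $\alpha'\ne\alpha$ tend to infinity as $\alpha'\to\alpha$. This proves (i), with $V^*=V^\circ$.

(ii) Now no $x_j$ is zero. Let $\tilde B$ be the $m$-periodic tridiagonal matrix on $\mathbb Z$ with diagonal $B(x_j,x_j)$ and off-diagonal entries $b_j$. The norm bound in (10) passes to the limit along irrational $\alpha'\to\alpha$. So $\tilde B$ is invertible on $\ell_2(\mathbb Z)$, and $V^*(\alpha)=\tilde B^{-1}(0,0)$.

Let $B_\omega$ be the cyclic $m\times m$ matrix obtained from $B$ by replacing the closing link $b_{m-1}$ by $b_{m-1}e^{\pm i\omega}$, with opposite signs in the two directions. Fourier transformation over the periods shows that every $B_\omega$ is invertible, and that
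$$V^*(\alpha)=\frac1{2\pi}\int_0^{2\pi}B_\omega^{-1}(0,0)\,d\omega,\qquad\text{whereas}\qquad V_\alpha(t)=B_0^{-1}(0,0).$$

Deleting row and column $0$ removes $\omega$. In the determinant, only the two permutations that go once around the cycle depend on $\omega$. By Cramer's rule,
$$B_\omega^{-1}(0,0)=\frac{D_1}{D+2\beta\cos\omega},\qquad\beta=(-1)^{m-1}\prod_{j=0}^{m-1}b_j ,$$
with constants $D_1$ and $D$. Since $B_0$ is positive definite and the denominator never vanishes, $D_1>0$ and $D>2|\beta|$. Integration gives $V^*(\alpha)=D_1/(D^2-4\beta^2)^{1/2}$, and therefore
$$\frac{V_\alpha(t)}{V^*(\alpha)}=\Big(\frac{D-2\beta}{D+2\beta}\Big)^{1/2}.$$
In one period, the second case of (21) occurs exactly $p$ times. So $\beta$ has the sign of $(-1)^{m-1}(-1)^{m-p}=(-1)^{p+1}$. □

EXAMPLE 3. Let $F_0$ be uniform on $[0,1]$, $\lambda=\alpha=1/2$ and $t=1/4$. The diagonal entries of $B$ are $264/35$ and $216/35$, and $b_0=-12/7$, $b_1=4/5$. This gives $V_{1/2}(t)=0.135$, while $V_{\alpha'}(t)\to0.1439\ldots$ as $\alpha'\to1/2$ with $\alpha'\ne1/2$.

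## 6 Concluding remarks

Under (E) and (F), the smoothed MLE attains the information bound wherever the jumps of the error density are located. The factor $F_0(1-F_0)$ of the uniform model is the simplest value of the minimum (3). In general the minimizer is spread over a dense set of points, with weights that depend on the unknown distribution. The MLE finds these weights without a pilot estimate, and without being told whether the jump locations are commensurable.

Theorem 2 concerns a fixed error density. It does not describe the transition that Theorem 3 suggests when $\alpha$ approaches a rational number together with $h\downarrow0$.

The jumps at the ends of the support of $k$ were used in Lemma 1 and in (17). Error densities that decrease continuously to zero, such as the triangular density, are therefore not covered. Neither are distributions $F_0$ with unbounded support. Finally, Theorem 1 gives a rate for the unsmoothed estimator $\hat F_n(t)$, but not its limit distribution.
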